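# Exact intrinsic encirclement: a graph with auxiliary players forms a pattern if and only if the pattern is algebraic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which patterns can be formed exactly by intrinsic control, where the desired shape is stored only in an unweighted interaction graph. Two groups chase and flee in $\mathbb R^d$, $d\ge2$. Each player is pushed linearly away from the center of its group and attracted to its neighbors through a common weight function. Auxiliary players are allowed in any number, and several may end at the same point. We prove that a finite full-dimensional pattern can be stabilized exactly, up to similarity, if and only if the ratios of its distances are algebraic. For each such pattern, a single graph works for every $C^1$ weight function with positive derivative and every admissible gain. The formations that minimize the potential are locally exponentially stable, their marked players form the pattern, and all other players lie in its convex hull. For the linear weight function, almost every trajectory converges to such a formation. The strategies form a Nash equilibrium of a game with designed costs, among deviations that preserve convergence.

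## 1 Introduction

Encirclement control asks a team of agents to surround targets that may react to it. Most formation controllers store their goal explicitly, for example as a desired distance on each edge. Strong convergence results are available for schemes of this kind [1,2].

Intrinsic control removes this information from the controller. All edges carry the same interaction, and the shape has to emerge from the graph. This approach has produced antipodal and cyclic formations on a sphere [3] and the regular polyhedra [4,5]. Zhou, Xu, Li, Wahlberg and Hu [6] apply it to a differential game between an active and a passive group, and study local convergence to two concentric regular polygons. In all these works, symmetry is what makes the pattern an equilibrium. Xu et al. [7] identify this lack of diversity as a main limitation. They obtain general formations by adding an exogenous system and computing input and cost matrices from the target. This leaves open which patterns the graph itself can encode.

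We answer this question for the controllers of Section 2. The contributions are as follows. First, a full-dimensional pattern can be stabilized exactly if and only if its distance ratios are algebraic, so no symmetry is needed. Second, one graph produces the same shape for every admissible weight function and gain. These affect only the size, so a common miscalibration of the interaction does not distort the pattern. Third, for the weight $\omega(r)=r$ used by the passive group in [6], convergence is almost global. Fourth, the resulting strategies solve an encirclement game in which each group takes its own prescribed shape.

Two restrictions should be noted. The graphs contain many auxiliary players, some sharing a final position, and we give no bound on their number. Also, both groups use attractive edges and a linear central term. We do not prove sufficiency for the inverse-square terms of [6], although the necessity argument applies to its active controller.

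Several ingredients have precedents. In the tradition of Kempe's linkages [8], Maehara [9] showed that the distances in rigid planar unit-distance graphs are exactly the positive algebraic numbers. That is a static statement, with no force balance or convergence. Equal-length embeddings in a Laplacian eigenspace certify optimal edge weights [10] and underlie conformal rigidity [11]. Lemma 1 adapts this certificate. Babecki and Shiroma [12] realize all polytopes as eigenpolytopes, but with weighted graphs and up to affine maps. Our convergence proof rests on the fact that stable equilibria of a Gaussian continuum limit are linear. Testing stability with derivatives of the solution goes back to Casten and Holland [13] and Matano [14], and was used for the Ornstein–Uhlenbeck operator in [15].

Section 2 states the problem. Section 3 studies the formation manifold and designs the graphs. Section 4 proves the main theorems, Section 5 gives examples, and Section 6 concludes.

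*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, and $X:Y=\operatorname{tr}(X^TY)$. The Jacobian of $f$ is $Df$. A point is *second-order critical* if the gradient vanishes there and the Hessian is positive semidefinite. Similarities include reflections. Constants $C$ may change from line to line.

## 2 Problem formulation

There are $m$ active and $n$ passive players in $\mathbb R^d$, $d\ge2$, with $\dot x_i^a=u_i^a$ and $\dot x_i^p=u_i^p$. Let $x_c^a$ and $x_c^p$ be the group centers and $e=x_c^p-x_c^a$. Each group has a connected, simple, undirected graph. Consider the strategies

$$
\begin{aligned}
u_i^{a*}&=\alpha_1e+\alpha_2(x_i^a-x_c^a)+\sum_{j\in\mathcal N_i^a}\omega_a(\|x_j^a-x_i^a\|)(x_j^a-x_i^a),\\
u_i^{p*}&=\beta_1e+\beta_2(x_i^p-x_c^p)+\sum_{j\in\mathcal N_i^p}\omega_p(\|x_j^p-x_i^p\|)(x_j^p-x_i^p),
\end{aligned}\tag{1}
$$

where $\alpha_1>\beta_1>0$. The three terms describe chasing or fleeing, spreading, and cohesion. As in [6], each player has a cost

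$$J=\frac12\int_0^\infty\big(q(x)+\|u\|^2\big)\,dt,\tag{2}$$

where $u$ is its control and $q$ is to be designed.

Take either group, with $N$ players and graph $\mathcal G=(\mathcal V,\mathcal E)$. Under (1), the centered positions $y_i=x_i-x_c$ satisfy

$$\dot y_i=\kappa y_i+\sum_{j\in\mathcal N_i}\omega(\|y_j-y_i\|)(y_j-y_i),\tag{3}$$

where $\kappa$ is $\alpha_2$ or $\beta_2$. This is the gradient descent flow on $\mathcal Y=\{y:\sum_iy_i=0\}$ of

$$W(y)=\sum_{ij\in\mathcal E}\int_0^{\|y_i-y_j\|}r\,\omega(r)\,dr-\frac\kappa2\sum_i\|y_i\|^2.\tag{4}$$

**Definition 1.** A *weight function* is a $C^1$ map $\omega:[0,\infty)\to[0,\infty)$ with $\omega'>0$ on $(0,\infty)$. Let $L$ be the Laplacian of $\mathcal G$ and $\lambda$ its smallest positive eigenvalue. A gain $\kappa$ is *admissible* if $\kappa=\lambda\omega(\rho)$ for some $\rho>0$.

If $\omega(0)=0$ and $\omega$ is unbounded, every positive gain is admissible.

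**Definition 2.** A *pattern* is a finite set $\mathcal P=\{p_1,\dots,p_k\}$ that affinely spans $\mathbb R^d$. It is *algebraic* if all ratios of distances between its points are algebraic numbers. Given marked players $i_1,\dots,i_k$, a configuration $y$ *displays* $\mathcal P$ if one similarity maps each $p_s$ to $y_{i_s}$. The unmarked players are *auxiliary*.

An algebraic pattern is *normalized* if its coordinates are algebraic, $0\notin\mathcal P$, and $0$ is interior to $P=\operatorname{conv}\mathcal P$. Every algebraic pattern is similar to a normalized one: scale one distance to 1, apply Gram–Schmidt, and translate by an algebraic vector.

**Problem 1.** Characterize the patterns for which some graph gives (3) an asymptotically stable set of equilibria displaying the pattern. For these patterns, design graphs that do not depend on the weight function, and costs for which (1) is a Nash equilibrium.

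## 3 Invariance and rigidity on manifolds

### 3.1 Properties of the formation manifold

Define

$$\mathcal M=\{y\in\mathcal Y:\ Ly=\lambda y,\ \ \|y_i-y_j\|=1\text{ for all }ij\in\mathcal E\}.$$

This compact set depends only on the graph. Call it *nondegenerate* if it is a nonempty manifold whose tangent space at each $y$ is

$$\{v\in\mathcal Y:\ Lv=\lambda v,\ \ (y_i-y_j)\cdot(v_i-v_j)=0\text{ for all }ij\in\mathcal E\}.\tag{5}$$

**Lemma 1.** *If $\mathcal M$ is nondegenerate, then for every weight function and admissible gain, $W$ is coercive on $\mathcal Y$ and its set of global minimizers is $\rho\mathcal M$. Trajectories of (3) starting near $\rho\mathcal M$ stay near it and converge exponentially to a point of it.*

**Proof.** Up to an additive constant,

$$W=\frac{\omega(\rho)}2\Big(\sum_{ij\in\mathcal E}\|y_i-y_j\|^2-\lambda\sum_i\|y_i\|^2\Big)+\sum_{ij\in\mathcal E}\int_\rho^{\|y_i-y_j\|}r\big(\omega(r)-\omega(\rho)\big)\,dr .$$

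Both terms are nonnegative on $\mathcal Y$. The first vanishes exactly when $Ly=\lambda y$. The second is coercive and vanishes exactly when all edges have length $\rho$. Since $\omega'(\rho)>0$, the kernel of the Hessian at $\rho y\in\rho\mathcal M$ is (5). Hence $W-\min W$, $\|\nabla W\|^2$ and $\operatorname{dist}(\cdot,\rho\mathcal M)^2$ are comparable near $\rho\mathcal M$. So the energy and the speed decay exponentially. ∎

We next encode algebraic unit vectors by rational linear relations, without creating spurious minima. Let

$$\psi(v)=\tfrac13\|v\|^3-\tfrac12\|v\|^2+\tfrac16 .$$

This function is nonnegative and vanishes exactly on the unit sphere. Its gradient is $(\|v\|-1)v$. Its Hessian is $(\|v\|-1)I+vv^T/\|v\|$, extended continuously to $v=0$.

**Lemma 2.** *Let $w_1,\dots,w_J\in\mathbb R^d$ be unit vectors with algebraic coordinates. There are nonzero vectors $b_1,\dots,b_M\in\mathbb Q^{\bar d}$, $M\ge J$, that span $\mathbb R^{\bar d}$ and for which*

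$$\mathcal F=\{F\in\mathbb R^{d\times\bar d}:\ \|Fb_a\|=1\text{ for all }a\}$$

*has the following properties.*

1. *$\mathcal F$ is a nonempty compact manifold, and $T_F\mathcal F=\{G:Fb_a\cdot Gb_a=0\text{ for all }a\}$.*
2. *For each $F\in\mathcal F$ there is $R\in O(d)$ with $Fb_a=Rw_a$ for $a\le J$.*
3. *Every second-order critical point of $H(F)=\sum_a\psi(Fb_a)$ lies in $\mathcal F$.*

We call the $b_a$ *bars*.

**Proof.** Let $K\subset\mathbb R$ be a number field containing all coordinates of the $w_a$. Identify $K^d$ with the rational points of $V=\mathbb R^{d[K:\mathbb Q]}$. Let $\pi:V\to\mathbb R^d$ be the real-linear extension of the inclusion $K^d\subset\mathbb R^d$.

*Step 1: infinitesimal rigidity.* Suppose a linear map $G:V\to\mathbb R^d$ satisfies $\pi u\cdot Gu=0$ for every unit vector $u\in K^d$. We claim that $G=A\pi$ with $A$ skew-symmetric.

Let $\sigma_1,\dots,\sigma_g$ be the embeddings of $K$ in $\mathbb C$, with $\sigma_1$ the inclusion. They induce an isomorphism $K\otimes_{\mathbb Q}\mathbb C\cong\mathbb C^g$. Hence $Gu=\sum_jA_j\sigma_j(u)$ on $K^d$, for some complex matrices $A_j$. Put $u(t)=(2t,t^Tt-1)/(t^Tt+1)$. The rational function $u(t_1)^T\sum_jA_ju(t_j)$ vanishes at the points $(\sigma_jt)_j$ with $t\in K^{d-1}$. These points are Zariski dense, so it vanishes identically.

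Thus $v_1^T\sum_jA_jv_j=0$ for all real unit vectors $v_1,\dots,v_g$. Changing the sign of $v_j$ gives $A_j=0$ for $j\ge2$. Then $A_1$ is real and skew-symmetric, as claimed.

Since the conditions on $G$ are linear, a finite list $U$ of unit vectors of $K^d$ already forces this conclusion. Let $U$ begin with $w_1,\dots,w_J$. It spans $V$, since otherwise some $G$ of rank one would satisfy the conditions.

The function $H_0(F_0)=\sum_{u\in U}\psi(F_0u)$ vanishes on the manifold $\{R\pi:R\in O(d)\}$. By the claim, its Hessian there is positive definite in the normal directions. So for $F_0$ near this manifold, with nearest point $R\pi$,

$$\nabla H_0(F_0):(F_0-R\pi)>0\quad\text{unless }F_0=R\pi.\tag{6}$$

*Step 2: second-order critical points of $A\mapsto H_0(A\pi)$ are orthogonal.* We use the rank-deficiency argument of low-rank semidefinite optimization [16]. Let $S=\sum_{u\in U}(\|A\pi u\|-1)\,\pi u(\pi u)^T$. Criticality means $AS=0$. If $A$ is invertible, then $S=0$. Otherwise take a unit vector $v$ orthogonal to the range of $A$. The second derivative along $vw^T$ is $w^TSw$, so $S\succeq0$. In both cases

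$$\sum_{u\in U}(\|A\pi u\|-1)(\|A\pi u\|^2-1)=\operatorname{tr}(ASA^T)-\operatorname{tr}S\le0 .$$

So $\|A\pi u\|=1$ on $U$. Step 1 with $G=(A^TA-I)\pi$ then gives $A^TA=I$.

*Step 3: removing all other critical points.* Let $\epsilon_1,\dots,\epsilon_r$ be a basis of $\ker\pi$. For a large integer $\Lambda$, choose $z_l\in K^d$ with $\|z_l-\Lambda\epsilon_l\|\le1/\Lambda$. Then $\pi z_l\ne0$, and $\pi z_l\to0$ as $\Lambda\to\infty$. Set $\mathbb R^{\bar d}=V\oplus\mathbb R^r$, and let $c_1,\dots,c_r$ be the standard basis of the second summand. The bars are the members of $U$ and the vectors $z_l\pm c_l$. Writing $F=(F_0,f_1,\dots,f_r)$, we have

$$H(F)=H_0(F_0)+\sum_l\big[\psi(F_0z_l+f_l)+\psi(F_0z_l-f_l)\big].$$

Each added pair of bars acts as a slack cable. More precisely, put $v_\pm=F_0z_l\pm f_l$ and $s_\pm=\|v_\pm\|-1$. At a second-order critical point,

$$\text{either}\quad s_+=s_-=0,\qquad\text{or}\quad f_l=0\ \text{ and }\ \|F_0z_l\|>1.\tag{7}$$

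Indeed, criticality in $f_l$ gives $s_+v_+=s_-v_-$. Suppose $s_\pm$ are not both zero. Then $v_\pm$ are linearly dependent, and a variation orthogonal to both gives $s_++s_-\ge0$. Assume $s_+\ge s_-$, so that $s_+\ge|s_-|$ and $s_+>0$. The equality $s_+\|v_+\|=|s_-|\|v_-\|$ forces $s_+=s_-$, and hence $v_+=v_-$. This proves (7).

Now take second-order critical points along any sequence $\Lambda\to\infty$. Differentiating under scaling of $F$ gives $\sum_a(\|Fb_a\|^3-\|Fb_a\|^2)=0$. So $F_0$, $F_0z_l$ and $f_l$ stay bounded, and therefore $F_0\epsilon_l\to0$. Along a subsequence, $F_0\to A\pi$. In the directions $B\pi$, the first two derivatives of the cable terms tend to zero, because $\pi z_l\to0$. By Step 2, $A$ is orthogonal, so (6) eventually applies.

Differentiate $H$ in the direction $F_0-R\pi$. In the first case of (7), a cable contributes zero. In the second it contributes

$$2s_+F_0z_l\cdot(F_0z_l-R\pi z_l)>0,$$

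since $\|\pi z_l\|<1$. The total derivative vanishes. By (6), $F_0=R\pi$ and only the first case occurs. Hence for all large $\Lambda$, every second-order critical point has $F_0=R\pi$ and lies in $\mathcal F$. Fix such a $\Lambda$.

Points of $\mathcal F$ minimize $H$ and so are second-order critical. Therefore

$$\mathcal F=\{(R\pi,f_1,\dots,f_r):\ R\in O(d),\ f_l\perp R\pi z_l,\ \|f_l\|^2=1-\|\pi z_l\|^2\}.$$

This is a compact manifold, and property 2 holds. Finally, let $Fb_a\cdot Gb_a=0$ for all $a$. By Step 1, after subtracting an infinitesimal rotation of $F$, we may assume $G|_V=0$. Then $Gc_l$ is orthogonal to $R\pi z_l$ and $f_l$, so $G$ is tangent to $\mathcal F$. The converse is clear. ∎

From now on we change coordinates in $\mathbb R^{\bar d}$ so that $\sum_ab_ab_a^T=I$. Properties 1–3 are preserved, and the linear relations among the bars are still spanned by integer relations.

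Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{\bar d}$. Let $\nu$ be the product of $\gamma$ with the measure that assigns mass $1/2$ to each of $b_a$ and $-b_a$, for every $a$. For $f:\mathbb R^{\bar d}\to\mathbb R^d$ put $\delta f(\xi,b)=Df(\xi)b$. Then $\int\|\delta f\|^2d\nu=\int\|Df\|^2d\gamma$.

Let $\mathcal D$ consist of the sums of an affine function and a smooth compactly supported function. We use two standard facts [17].

- **(G1)** $\mathcal D$ is dense in $W^{1,2}(\gamma)$ and in $W^{1,3}(\gamma)$. If $f\in W^{1,2}(\gamma)$ and $Df\in L^3(\gamma)$, then $f\in W^{1,3}(\gamma)$.
- **(G2)** If $\int g\,d\gamma=0$, then $\int\|Dg\|^2d\gamma\ge\int\|g\|^2d\gamma$, with equality only for linear $g$. If $g$ is also orthogonal to the linear functions, the right side can be doubled.

Put $T(v)=\|v\|v$. Its derivative $T'$ is Lipschitz and positive semidefinite, and $T'(v)=I+vv^T$ for unit $v$. Direct expansion gives

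$$\tfrac12(\|v\|+\|w\|)\|v-w\|^2\le(T(v)-T(w))\cdot(v-w)\le(\|v\|+\|w\|)\|v-w\|^2.\tag{8}$$

**Lemma 3.** *Suppose $f\in W^{1,3}(\gamma)$ satisfies, for all $g\in W^{1,3}(\gamma)$,*

$$
\begin{aligned}
\int T(\delta f)\cdot\delta g\,d\nu&=\int f\cdot g\,d\gamma,\\
\int\delta g\cdot T'(\delta f)\delta g\,d\nu&\ge\int\|g\|^2d\gamma-\Big\|\int g\,d\gamma\Big\|^2 .
\end{aligned}\tag{9}
$$

*Then $f(\xi)=F\xi$ for some $F\in\mathcal F$.*

The proof is in the Appendix.

### 3.2 Topology design

Let $\mathcal P$ be a normalized algebraic pattern. For each $s$, choose a rational $t_s>0$ slightly below $2/\|p_s\|$, and algebraic unit vectors with

$$w_{2s-1}+w_{2s}=t_sp_s .$$

As $t_s\uparrow2/\|p_s\|$, both $w_{2s-1}/t_s$ and $w_{2s}/t_s$ tend to $p_s/2$. We can therefore require that they be interior to $P$. Apply Lemma 2 to these $2k$ vectors, and fix a positive integer $\tau_0$ such that every $\tau_0/t_s$ is an integer. For each large integer $\ell$ we construct a graph $\mathcal G_\ell$ in three steps.

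**Step 1: balanced blocks.** The Ehrenfest chain $\mathrm{Eh}(A,B)$ has states $-A,\dots,B$. From state $i$ it jumps up at rate $A(B-i)/(A+B)$ and down at rate $B(A+i)/(A+B)$. It is reversible with respect to a centered binomial law, and its drift is $-i$. Its negative generator has eigenvalues $0,1,\dots,A+B$, and the eigenfunction for $j$ is a polynomial of degree $j$ [18].

Attach independent stationary Ehrenfest chains $S_a$ to some of the bars. Call the possible values $z$ of $\sum_aS_ab_a$ *sites*. Let $\mu_z$ be the probability of $z$, and $c_{zz'}$ the stationary rate of jumps from $z$ to $z'$. These numbers are rational, $c$ is symmetric, and

$$\sum_{z'}c_{zz'}(z-z')=\mu_zz.\tag{10}$$

**Step 2: core and arms.** The *core* uses all $M$ bars, each with the chain $\mathrm{Eh}(\ell,\ell)$. *Arm* $s$ uses $b_{2s-1}$ and $b_{2s}$, each with $\mathrm{Eh}(1,\ell_s)$, where

$$\tau=\tau_0\ell^2,\qquad \ell_s=\tau/t_s .$$

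Add their masses $\mu$ and their rates $c$, giving each arm the coefficient $\varepsilon=8^{-M\ell}$ and the core the coefficient $1-k\varepsilon$. Equation (10) still holds. Summing it over $z$ gives $\sum_z\mu_zz=0$.

**Step 3: removing the weights.** Choose a rational $\lambda_0>0$ such that all numbers $\theta_{zz'}=\lambda_0c_{zz'}/(\mu_z\mu_{z'})$ are at most 1. Let $Q\ge2$ be a common denominator for them. Choose an integer $r$ with $Q2^{-r/2}\le1/2$, and $N$ such that every $N\mu_z$ is a multiple of $Q^{r+1}$.

Assign $N\mu_z$ players to site $z$, and distribute the labels $(v,t)\in\mathbb Z_Q^r\times\mathbb Z_Q$ evenly among them. Join a player at $z$ labeled $(v,t)$ to a player at $z'\ne z$ labeled $(v',t')$ when

$$v\cdot v'+t+t'\pmod Q$$

belongs to a fixed subset of $\mathbb Z_Q$ of size $Q\theta_{zz'}$. This defines the simple graph $\mathcal G_\ell$. For each $s$, mark one player at the site $\ell_s(b_{2s-1}+b_{2s})$.

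Write $z_i$ for the site of player $i$, and put $\lambda=\lambda_0N$. Proposition 1 will show that this agrees with Definition 1. Each player at $z$ has exactly $\lambda c_{zz'}/\mu_z$ neighbors at $z'$. By (10), every linear map $F$ therefore gives a centered configuration

$$y_i=Fz_i\quad\text{with}\quad Ly=\lambda y.\tag{11}$$

We also need an expansion property. Let $g$ and $g'$ have mean zero on the players at adjacent sites $z$ and $z'$. Write $\|\cdot\|_z$ for the root mean square over a site. Averaging over the edges between the two sites,

$$\big|\operatorname{avg}g_i\cdot g'_j\big|\le\tfrac12\|g\|_z\|g'\|_{z'}.\tag{12}$$

To see this, expand the edge indicator divided by $\theta_{zz'}$ in characters of $\mathbb Z_Q$. The coefficients have modulus at most 1, and the trivial character contributes zero. For a character $\chi$ of order $o\ge2$, the kernel $\chi(v\cdot v')$ is a tensor power of the Fourier kernel of $\mathbb Z_o$. Its operator norm for the uniform probability measure is $o^{-r/2}$. Summing over $\chi$ gives (12).

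To compare $\mathcal G_\ell$ with Gaussian space, put $h=\sqrt{2/\ell}$ and $\xi_i=hz_i$. Let $\gamma_\ell$ be the uniform probability measure on the players. Let $\nu_\ell$ give mass $h^2/(2\lambda N)$ to each oriented edge $(i,j)$. Associate with this edge the pair $(\xi,b)=(\xi_i,z_j-z_i)$, and set $\delta f(i,j)=(f_j-f_i)/h$. Then

$$\int\|\delta f\|^2d\nu_\ell=\frac1{\lambda N}\sum_{ij\in\mathcal E}\|f_i-f_j\|^2 .$$

In the core, the step $\pm b_a$ from state $S$ has $\nu_\ell$-mass $\frac12(1\mp S_a/\ell)\Pr(S)$, up to the factor $1-k\varepsilon$. The vector $hS$ converges to a standard Gaussian vector, with all moments. The arms have exponentially small mass and polynomial extent. Hence, for continuous functions $\Theta$ of polynomial growth,

$$\int\Theta(\xi)\,d\gamma_\ell\to\int\Theta\,d\gamma,\qquad\int\Theta(\xi,b)\,d\nu_\ell\to\int\Theta\,d\nu.\tag{13}$$

We regard $\varphi\in\mathcal D$ as a function on players by $\varphi_i=\varphi(\xi_i)$. Then $\delta\varphi=D\varphi(\xi)b+O(h)$ uniformly.

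**Lemma 4.** *Let $f_\ell$ be functions on $\mathcal G_\ell$, for infinitely many $\ell$, with $\int\|f_\ell\|^2d\gamma_\ell+\int\|\delta f_\ell\|^2d\nu_\ell$ bounded. Along a subsequence there is $f\in W^{1,2}(\gamma)$ such that*

$$\int\|f_\ell-\varphi\|^2d\gamma_\ell\to\int\|f-\varphi\|^2d\gamma,\qquad\int\delta f_\ell\cdot\Theta\,d\nu_\ell\to\int\delta f\cdot\Theta\,d\nu$$

*for every $\varphi\in\mathcal D$ and every bounded continuous $\Theta(\xi,b)$.*

The proof is in the Appendix. By polarization, inner products with members of $\mathcal D$ also converge. By duality, $\|\delta f\|_{L^p(\nu)}\le\liminf\|\delta f_\ell\|_{L^p(\nu_\ell)}$ for $p=2,3$.

**Proposition 1.** *For all sufficiently large $\ell$, the graph $\mathcal G_\ell$ has the following properties.*

1. *It is connected, $\lambda$ is its smallest positive Laplacian eigenvalue, and $\mathcal M=\{(Fz_i)_i:F\in\mathcal F\}$ is nondegenerate.*
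2. *For every $y\in\mathcal M$ there is $R\in O(d)$ with $y_{i_s}=\tau Rp_s$ for all $s$ and $\operatorname{conv}\{y_i\}=\tau RP$.*
3. *For $\omega(r)=r$ and $\kappa=\lambda$, every second-order critical point of $W$ lies in $\mathcal M$.*

**Proof.** *Part 1.* Constants are eigenvectors of $L$ for $0$. By (11), linear functions of $z_i$ are eigenvectors for $\lambda$. Suppose that, for infinitely many $\ell$, there is a further eigenvector with eigenvalue at most $\lambda$. We obtain $g_\ell$ of unit norm, orthogonal to the affine functions, with $\int\|\delta g_\ell\|^2d\nu_\ell\le1$. The limit given by Lemma 4 has the same properties, contradicting (G2).

So for large $\ell$ the graph is connected, $\lambda$ is the smallest positive eigenvalue, and its eigenspace consists of the linear functions. Every edge is a bar up to sign, and every bar occurs. Hence $F\mapsto(Fz_i)_i$ identifies $\mathcal F$ with $\mathcal M$. Lemma 2 gives (5).

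*Part 2.* Take $F\in\mathcal F$ and the matrix $R$ from Lemma 2. The map $\tau^{-1}R^TF$ sends the core into the ball of radius $M\ell/\tau\to0$. It sends arm $s$ into a parallelogram whose corner at the marked site is $p_s$. As $\ell\to\infty$, the other three corners tend to $0$, $w_{2s-1}/t_s$ and $w_{2s}/t_s$, which are interior to $P$. These estimates do not depend on $F$. So for large $\ell$ all sites are mapped into $P$.

*Part 3.* Suppose that, for infinitely many $\ell$, there is a second-order critical point $y^\ell\notin\mathcal M$. Put $f_\ell=hy^\ell$. For $f=hy$,

$$\frac{h^2}{\lambda N}W(y)=\frac13\int\|\delta f\|^3d\nu_\ell-\frac12\int\|f\|^2d\gamma_\ell .$$

So $f_\ell$ satisfies (9), with $\gamma_\ell,\nu_\ell$ in place of $\gamma,\nu$, for all functions $g$ on the players.

Taking $g=f_\ell$ and using Part 1 gives

$$\int\|\delta f_\ell\|^3d\nu_\ell=\int\|f_\ell\|^2d\gamma_\ell\le\int\|\delta f_\ell\|^2d\nu_\ell .$$

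The total mass of $\nu_\ell$ is bounded, so Hölder's inequality bounds all three integrals. Lemma 4 and (G1) give a limit $f\in W^{1,3}(\gamma)$.

For $\varphi\in\mathcal D$, inequality (8) and the critical point equation give

$$\frac12\int\|\delta f_\ell-\delta\varphi\|^3d\nu_\ell\le\int f_\ell\cdot(f_\ell-\varphi)\,d\gamma_\ell-\int T(\delta\varphi)\cdot(\delta f_\ell-\delta\varphi)\,d\nu_\ell .$$

The right side converges to the corresponding expression for $f$, which tends to zero as $\varphi\to f$ in $W^{1,3}(\gamma)$. Thus

$$\limsup_{\ell\to\infty}\|\delta f_\ell-\delta\varphi\|_{L^3(\nu_\ell)}\to0\quad\text{as }\varphi\to f.\tag{14}$$

Fix $g\in\mathcal D$. In the discrete form of (9), replace $\delta f_\ell$ by $\delta\varphi$, let $\ell\to\infty$ using (13), and then let $\varphi\to f$. The replacement error vanishes by (14), since $T'$ is Lipschitz. So $f$ satisfies (9) for $g\in\mathcal D$, and by density for all $g\in W^{1,3}(\gamma)$.

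Lemma 3 now gives $f=F\xi$ with $F\in\mathcal F$. Taking $\varphi=f$, we obtain

$$\|f_\ell-F\xi\|_{L^2(\gamma_\ell)}+\|\delta f_\ell-Fb\|_{L^3(\nu_\ell)}\to0.\tag{15}$$

It remains to pass from approximate to exact equality. Choose $F_\ell\in\mathcal F$ minimizing the $L^2(\gamma_\ell)$ norm of $g_\ell=f_\ell-F_\ell\xi$. Then $F_\ell\to F$ and $g_\ell\ne0$. Moreover, $g_\ell$ has mean zero and is orthogonal to $G\xi$ for all $G\in T_{F_\ell}\mathcal F$. Let $\hat g_\ell$ be $g_\ell$ divided by its norm.

Both $f_\ell$ and $F_\ell\xi$ are critical points. Subtracting their equations gives

$$\int\delta\hat g_\ell\cdot A_\ell\,\delta\hat g_\ell\,d\nu_\ell=1,\qquad A_\ell=\int_0^1T'(F_\ell b+t\,\delta g_\ell)\,dt .$$

Since $\|F_\ell b\|=1$, inequality (8) shows that $\int\|\delta\hat g_\ell\|^2d\nu_\ell\le2$. Lemma 4 gives a limit $g$ of norm one and mean zero, orthogonal to $G\xi$ for all $G\in T_F\mathcal F$.

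By (15), $\|A_\ell-T'(Fb)\|_{L^2(\nu_\ell)}\to0$. Since $A_\ell\succeq0$, every $\varphi\in\mathcal D$ satisfies

$$1\ge\int\big(2\,\delta\hat g_\ell\cdot A_\ell\delta\varphi-\delta\varphi\cdot A_\ell\delta\varphi\big)\,d\nu_\ell .$$

Let $\ell\to\infty$ and then $\varphi\to g$ in $W^{1,2}(\gamma)$. This gives

$$1\ge\int\|Dg\|^2d\gamma+\int(Fb\cdot\delta g)^2d\nu .$$

By (G2), $g=G\xi$ is linear and $Fb_a\cdot Gb_a=0$ for all $a$. So $G\in T_F\mathcal F$, and $g$ is orthogonal to itself. This contradiction proves Part 3. ∎

## 4 Game analysis

We first characterize the patterns that one group can form.

**Theorem 1.** *For a pattern $\mathcal P\subset\mathbb R^d$, $d\ge2$, the following are equivalent.*

**(a)** *$\mathcal P$ is algebraic.*

**(b)** *For some graph with marked players and some $\kappa>0$, system (3) with $\omega(r)=r$ has a nonempty, compact, locally asymptotically stable set of equilibria, all of which display $\mathcal P$.*

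**(c)** *There is a connected simple graph with marked players, whose set $\mathcal M$ is a nonempty compact manifold, such that:*

- *every $y\in\mathcal M$ displays $\mathcal P$, and all its auxiliary players lie in the convex hull of the marked ones;*
- *for every weight function and every admissible gain, $\rho\mathcal M$ is the set of global minimizers of $W$ and is locally exponentially stable for (3);*
- *for $\omega(r)=r$ and every $\kappa>0$, the trajectory from Lebesgue-almost every initial state converges exponentially to a point of $\rho\mathcal M$.*

**Proof.** (a)⇒(c). Normalize $\mathcal P$ and take $\mathcal G_\ell$ as in Proposition 1. The first two assertions follow from that proposition and Lemma 1.

For $\omega(r)=r$, rescaling space and time reduces to $\kappa=\lambda$. The function $W$ is $C^2$, coercive and semialgebraic. Bounded gradient trajectories of a $C^1$ semialgebraic function have finite length [19]. So every trajectory converges to a critical point.

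We use the following result [20, Theorem 2]. For a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to a fixed point having an eigenvalue of modulus greater than one form a null set. Apply it to the time-one map of (3). Almost every trajectory then converges to a second-order critical point, which lies in $\mathcal M$ by Proposition 1. Lemma 1 gives the exponential rate.

(c)⇒(b) is immediate.

(b)⇒(a). Rescale so that $\kappa=1$. The equilibria then form a semialgebraic set defined over $\mathbb Q$. Choose an open ball with rational center and radius that meets the stable set and lies in its basin. By the Tarski–Seidenberg transfer principle [21], every nonempty semialgebraic set defined over $\mathbb Q$ contains a point with algebraic coordinates. So the ball contains an algebraic equilibrium. An equilibrium in the basin belongs to the stable set, so it displays $\mathcal P$. Hence $\mathcal P$ is algebraic. ∎

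**Remark 1.** The last argument also applies to the active group of [6], whose centered dynamics are

$$\dot y_i=-\alpha_1y_i+\alpha_2\sum_{j\in\mathcal N_i}\frac{y_i-y_j}{\|y_i-y_j\|^3}.$$

Rescaling removes both gains, so that controller cannot stabilize a non-algebraic pattern either.

**Remark 2.** The number of auxiliary players cannot be bounded in terms of $k$ and $d$. Fix a marked graph, $\omega(r)=r$ and $\kappa=1$. Consider the equilibria near which the marked distance ratios are defined and constant on the set of equilibria. The corresponding vectors of ratios form a semialgebraic set. By the argument above, all its points are algebraic, so it is finite. Thus a given number of players can stabilize only finitely many shapes.

We now return to the two groups. Let $\mathcal P^a$ and $\mathcal P^p$ be normalized algebraic patterns, and give the groups their graphs from Proposition 1. Choose weight functions and admissible gains $\alpha_2,\beta_2$. Shift the potentials $W^a,W^p$ so that their minima are zero. Define

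$$
\begin{aligned}
q_i^a&=2\|\nabla W^a\|^2+2m\alpha_1(\alpha_1-\beta_1)\|e\|^2-\|u_i^{a*}\|^2,\\
q_i^p&=2\|\nabla W^p\|^2-2n\beta_1(\alpha_1-\beta_1)\|e\|^2-\|u_i^{p*}\|^2 .
\end{aligned}\tag{16}
$$

As in [6], these costs are built from the desired value functions. They contain no positions or distances of the patterns. They need not be nonnegative, since the passive players are rewarded for separating the centers. The target set is

$$\mathcal T=\{x:\ e=0,\ \ y^a\in\rho_a\mathcal M^a,\ \ y^p\in\rho_p\mathcal M^p\}.$$

**Theorem 2.** *Let $\alpha_1>\beta_1>0$. Under the strategies (1), the following statements hold.*

1. *$\mathcal T$ is locally exponentially stable. If $\omega_a(r)=\omega_p(r)=r$, almost every trajectory converges exponentially to a point of $\mathcal T$.*
2. *On $\mathcal T$ the groups have a common center $c$ and display their patterns. Their convex hulls are $c+\rho_a\tau_aR_aP^a$ and $c+\rho_p\tau_pR_pP^p$, with $R_a,R_p\in O(d)$.*
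3. *Suppose the trajectory from $x(0)$ converges to $\mathcal T$. Then (1) is a Nash equilibrium for the costs (2), (16), among locally square-integrable unilateral deviations whose trajectories exist for all time and also approach $\mathcal T$.*

**Proof.** The two shapes evolve independently by (3). The centers satisfy $\dot e=-(\alpha_1-\beta_1)e$ and $\dot x_c^a=\alpha_1e$. So Parts 1 and 2 follow from Theorem 1 and Proposition 1.

For Part 3, let

$$V^a=W^a+\tfrac{m\alpha_1}2\|e\|^2,\qquad V^p=W^p-\tfrac{n\beta_1}2\|e\|^2 .$$

Fix a player, and let $V$ be the function of its group. Its strategy is $u^*=-\partial V/\partial x_i$. By (16), $q+\|u^*\|^2=-2\dot V$ along the closed-loop vector field. If this player alone uses $u$ instead, $\dot V$ changes by $-u^*\cdot(u-u^*)$. Therefore

$$\tfrac12(q+\|u\|^2)+\dot V=\tfrac12\|u-u^*\|^2 .$$

Along a trajectory approaching $\mathcal T$ we have $V\to0$. Hence

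$$J=V(x(0))+\tfrac12\int_0^\infty\|u-u^*\|^2dt,$$

which is minimized by $u=u^*$. ∎

**Corollary 1** (Encirclement and counter-encirclement). *Let $r^-$ and $r^+$ denote the radii of the largest inscribed and smallest circumscribed balls centered at the origin. Along any trajectory of (1) converging to $\mathcal T$, the passive group eventually stays inside the convex hull of the active group if*

$$\rho_p\tau_p\,r^+(P^p)<\rho_a\tau_a\,r^-(P^a).$$

*The same holds with the groups exchanged. For linear weights, either outcome can be obtained by choosing $\alpha_2/\beta_2$.*

**Proof.** By Theorem 2, a ball containing the limiting passive group lies in the interior of the limiting active hull. For linear weights, $\rho_a=\alpha_2/\lambda_a$ and $\rho_p=\beta_2/\lambda_p$. ∎

## 5 Illustrative examples

*The ring.* For a ring of $N\ge3$ players, the solutions of $Ly=\lambda y$ are the linear images of a regular $N$-gon. If $N\ne4$, the edges have at least three directions, so equal edge lengths force a regular polygon. The same observation verifies (5). Lemma 1 thus stabilizes the regular polygon for every weight function and admissible gain, without auxiliary players. For $N=4$, every rhombus of side $\rho$ is optimal.

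*Rectangles.* A rectangle with side ratio $\sqrt[3]2$ is the exact convex hull of the optimal formations of one unweighted graph, for every weight function and admissible gain. By contrast, no graph stabilizes a rectangle with side ratio $\pi$ under $\omega(r)=r$.

*Irregular patterns.* Theorem 1(c) applies to every full-dimensional set of lattice points, convex or not. Its marked players may trace a scalene polygon, a letter, or an irregular three-dimensional cage.

## 6 Conclusion

With auxiliary players, the patterns that system (3) can stabilize exactly through its graph are the algebraic ones. Each has a graph that yields the same optimal shape for all admissible weight functions and gains, with almost global convergence for the linear weight. The proof encodes the pattern in rational relations among unit vectors and transfers stability from a Gaussian limit to a finite graph.

Three questions remain open. How small can the graphs be, in terms of the degree and height of the pattern? Can all players be given distinct final positions? Can a single graph give almost global convergence for every weight function?

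## Appendix

**Proof of Lemma 3.** Put $\Phi(X)=\frac13\sum_a\|Xb_a\|^3$, $\Sigma=\Phi'(Df)$ and $A=\Phi''(Df)$. Write $A[X]$ for the associated quadratic form. The first line of (9) gives $\int f\,d\gamma=0$ and, in distributions,

$$-\operatorname{div}\Sigma+\Sigma\xi=f .$$

Fix a coordinate direction $e_j$. Let $\Delta$ be the difference quotient with step $te_j$, and set $g=\Delta f$. Then $\Delta\Sigma=\bar A\,Dg$, where $\bar A=\int_0^1\Phi''(Df+st\,Dg)\,ds$. If $\Sigma_j$ denotes column $j$ of $\Sigma$, then

$$-\operatorname{div}(\Delta\Sigma)+(\Delta\Sigma)\xi+\Sigma_j(\cdot+te_j)=g .$$

Test this against $\eta^2g\,d\gamma$, where $\eta$ is a smooth compactly supported cutoff. We obtain

$$\int\bar A[D(\eta g)]\,d\gamma=\int\eta^2\big(\|g\|^2-\Sigma_j(\cdot+te_j)\cdot g\big)\,d\gamma+\int\bar A[g\,D\eta]\,d\gamma.\tag{17}$$

As $t\to0$, we have $g\to\partial_jf$ and $\bar A\to A$ in $L^3_{\rm loc}$, and $\Sigma_j(\cdot+te_j)\to\Sigma_j$ in $L^{3/2}_{\rm loc}$. So the right side of (17) converges. In particular, $\int\eta^2\bar A[Dg]\,d\gamma$ stays bounded.

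We claim that $\bar A$ can be replaced by $A$ on the left of (17), with error $o(1)$. Put

$$v_a=Df\,b_a,\qquad v_a'=v_a(\cdot+te_j),\qquad V_a=\|v_a\|^{1/2}v_a .$$

The standard inequality for the map $v\mapsto\|v\|^{1/2}v$ says that $\|\Delta V_a\|^2$ is comparable to $t^{-2}(\|v_a\|+\|v_a'\|)\|v_a'-v_a\|^2$. By (8), $\sum_a\|\Delta V_a\|^2$ is therefore comparable to $\bar A[Dg]$. The bound above holds for every $j$ and $\eta$. Hence $V_a\in W^{1,2}_{\rm loc}$, and $\Delta V_a\to\partial_jV_a$ in $L^2_{\rm loc}$.

Since $T'$ is Lipschitz,

$$\big|(A-\bar A)[D(\eta g)]\big|\le C\sum_a\Big(\eta^2\vartheta_a\|\Delta V_a\|^2+\|v_a'-v_a\|\,\|g\|^2\|D\eta\|^2\Big).$$

Here $\vartheta_a=\|v_a'-v_a\|/(\|v_a\|+\|v_a'\|)\le1$, with $0/0=0$. The second term tends to zero in $L^1$ by Hölder's inequality. For the first, $\vartheta_a\to0$ locally in measure on $\{v_a\ne0\}$, while $\partial_jV_a=0$ almost everywhere on $\{v_a=0\}$. So it also tends to zero in $L^1$, and the claim follows.

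Apply the second line of (9) to $\eta g$, combine it with (17), and let $t\to0$. This gives

$$\int\eta^2\,\Sigma_j\cdot\partial_jf\,d\gamma\le\Big\|\int\eta\,\partial_jf\,d\gamma\Big\|^2+\int A[\partial_jf\,D\eta]\,d\gamma .$$

Let $\eta\uparrow1$ with $\|D\eta\|_\infty\to0$. The last integral vanishes in the limit, because $Df\in L^3(\gamma)$. Summing over $j$ gives

$$\int\Sigma:Df\,d\gamma\le\|F\|^2,\qquad F:=\int Df\,d\gamma=\int f\xi^Td\gamma .$$

On the other hand, the first line of (9) with test function $F\xi$ gives $\int\Sigma:F\,d\gamma=\|F\|^2$. Since $Df-F$ has mean zero, we conclude that

$$\int\big(\Phi'(Df)-\Phi'(F)\big):(Df-F)\,d\gamma\le0 .$$

The bars span $\mathbb R^{\bar d}$, so (8) forces $Df=F$ almost everywhere. Thus $f=F\xi$.

Finally, $H(F)=\Phi(F)-\frac12\|F\|^2+M/6$. So (9) with linear test functions says that $F$ is second-order critical for $H$. Lemma 2 gives $F\in\mathcal F$. ∎

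**Proof of Lemma 4.** *Step 1: fluctuations within a site.* Write $f_\ell=\bar f+f'$, where $\bar f$ is the average over each site. The bipartite graphs between sites are biregular, so the Dirichlet energy of $f_\ell$ is the sum of those of $\bar f$ and $f'$. By (12),

$$\int\|\delta f'\|^2d\nu_\ell\ge\frac12\sum_z\Big(\sum_{z'}c_{zz'}\Big)\|f'\|_z^2 .$$

For large $\ell$ we have $\sum_{z'}c_{zz'}\ge\ell\mu_z/2$ at every site. At a core site, the core chain jumps at total rate $M\ell$. It also supplies mass at least $\frac124^{-M\ell}\ge k\varepsilon$, which is at least half of $\mu_z$. At any other site, each arm state has a coordinate above $\ell$, and this coordinate jumps down at rate at least $\ell/2$. Therefore $\int\|f'\|^2d\gamma_\ell\to0$.

*Step 2: the arms.* On the core, $\|\bar f\|^2\le C4^{M\ell}$. Each arm has total mass 1 and bounded total jump rate before multiplication by $\varepsilon$. So the part of $\bar f$ supported on the core contributes $O(\varepsilon4^{M\ell})=o(1)$ to the squared norm and the Dirichlet energy of the arms.

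Let $g$ be the remaining part of $\bar f$, pulled back to the states $(S,S')$ of one arm. Its Dirichlet energy, multiplied by $\varepsilon$, is bounded. It vanishes unless $\max(S,S')>\ell$.

Let $\mathcal L$ be the generator of the arm, and $\chi=2^S+2^{S'}$. From state $i$, the upward rate is at most 1 and the downward rate is at least $(1+i)/2$. Hence $-\mathcal L\chi\ge(\ell/8-1)\chi$ wherever $\max(S,S')>\ell\ge8$.

For a reversible chain and positive $\chi$, the Dirichlet energy of $g$ is at least $\mathbb E[\|g\|^2(-\mathcal L\chi)/\chi]$. This follows by summing the inequality

$$\|g_x-g_y\|^2\ge(\chi_x-\chi_y)\big(\|g_x\|^2/\chi_x-\|g_y\|^2/\chi_y\big)$$

over the transitions. Thus $\varepsilon\,\mathbb E\|g\|^2=O(1/\ell)$, and the arms contribute nothing to the limiting norm.

*Step 3: the core.* The function $\tilde f_\ell(S)=\bar f(\sum_aS_ab_a)$ has bounded norm and Dirichlet energy for the product chain. Its projection onto the eigenvalues at most $j$ is a polynomial $P_{\ell,j}(hS)$ of degree at most $j$, with mean square error at most $C/j$.

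The moments of $hS$ converge to those of a standard Gaussian vector $Z\in\mathbb R^M$. So for each $j$ the coefficients of $P_{\ell,j}$ are bounded. Along a diagonal subsequence, $P_{\ell,j}\to P_j$ for every $j$. The error bound makes $P_j(Z)$ a Cauchy sequence in $L^2$. Its limit $\tilde f(Z)$ satisfies

$$\mathbb E\|\tilde f_\ell(S)-\Theta(hS)\|^2\to\mathbb E\|\tilde f(Z)-\Theta(Z)\|^2\tag{18}$$

for every continuous $\Theta$ of polynomial growth.

By the de Moivre–Laplace theorem, the step functions $t\mapsto\tilde f_\ell(\lfloor t/h\rfloor)$ converge to $\tilde f$ in $L^2_{\rm loc}(\mathbb R^M)$. Wherever they are defined, they are invariant under translation by $h$ times any integer relation among the bars. These relations span all real relations. Hence $\tilde f(t)=f(\sum_at_ab_a)$ for some $f\in L^2(\gamma)$. Together with Steps 1 and 2, (18) proves the first limit in the lemma.

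*Step 4: derivatives.* First let $\Theta$ be smooth and compactly supported in $\xi$. By biregularity, we may replace $f_\ell$ by $\bar f$ in $\int\delta f_\ell\cdot\Theta\,d\nu_\ell$. By the Cauchy–Schwarz inequality, the arms contribute $O(\sqrt\varepsilon)$.

Put $\theta=\Theta(\cdot,\pm b_a)$ and $\xi=h\sum_aS_ab_a$. By reversibility, the core steps in direction $\pm b_a$ contribute, up to the factor $1-k\varepsilon$,

$$\frac h4\,\mathbb E\Big[\tilde f_\ell(S)\cdot\big((\ell\pm S_a)\theta(\xi\mp hb_a)-(\ell\mp S_a)\theta(\xi)\big)\Big].$$

Use Taylor's formula, $\ell h^2=2$, (18), and $\mathbb E[Z_a\mid\sum_{a'}Z_{a'}b_{a'}=\xi]=b_a\cdot\xi$. The expression converges to

$$\pm\frac12\int f\cdot\big((b_a\cdot\xi)\theta-D\theta\,b_a\big)\,d\gamma .$$

Summing over $a$ and both signs gives the distributional pairing $\int\delta f\cdot\Theta\,d\nu$. By the Cauchy–Schwarz inequality and (13), it is bounded by $C\|\Theta\|_{L^2(\nu)}$. So $Df\in L^2(\gamma)$. Approximation in $L^2(\nu)$, again with (13), extends the convergence to all bounded continuous $\Theta$. ∎

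## References

[1] X. Chen, M.-A. Belabbas, T. Başar. Global stabilization of triangulated formations. *SIAM J. Control Optim.* 55 (2017).

[2] J. Zhao, Y. Wu, H. Garcia de Marina. Almost-global planar formation control on any connected graph without a common orientation. arXiv:2611.27595.

[3] W. Song, J. Markdahl, S. Zhang, X. Hu, Y. Hong. Intrinsic reduced attitude formation with ring inter-agent graph. *Automatica* 85 (2017).

[4] S. Zhang, F. He, Y. Hong, X. Hu. An intrinsic approach to formation control of regular polyhedra for reduced attitudes. *Automatica* 111 (2020).

[5] Y. Li, X. Hu. A differential game approach to intrinsic formation control. *Automatica* 136 (2022).

[6] P. Zhou, Y. Xu, Y. Li, B. Wahlberg, X. Hu. A differential game approach to intrinsic encirclement control. arXiv:2502.19933.

[7] Y. Xu, P. Zhou, L. Wang, X. Hu. Optimal intrinsic formation using exogenous systems. arXiv:2503.13359.

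[8] A. B. Kempe. On a general method of describing plane curves of the nth degree by linkwork. *Proc. London Math. Soc.* 7 (1876).

[9] H. Maehara. Distances in a rigid unit-distance graph in the plane. *Discrete Appl. Math.* 31 (1991).

[10] J. Sun, S. Boyd, L. Xiao, P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Rev.* 48 (2006).

[11] S. Steinerberger, R. R. Thomas. Conformally rigid graphs. *J. Graph Theory* 109 (2025).

[12] C. Babecki, D. Shiroma. Eigenpolytope universality and graphical designs. arXiv:2209.06349.

[13] R. G. Casten, C. J. Holland. Instability results for reaction diffusion equations with Neumann boundary conditions. *J. Differential Equations* 27 (1978).

[14] H. Matano. Asymptotic behavior and stability of solutions of semilinear diffusion equations. *Publ. RIMS* 15 (1979).

[15] A. Cesaroni, M. Novaga, E. Valdinoci. A symmetry result for the Ornstein–Uhlenbeck operator. arXiv:1204.0880.

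[16] M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.* 20 (2010).

[17] V. I. Bogachev. *Gaussian Measures.* American Mathematical Society, 1998.

[18] S. Karlin, J. McGregor. Ehrenfest urn models. *J. Appl. Probab.* 2 (1965).

[19] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48 (1998).

[20] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176 (2019).

[21] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
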